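# Critical Neumann Depth: Sharp Learning Curves for Differentiable Architecture Search with Implicit Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Differentiable architecture search with implicit gradients (iDARTS) replaces an inverse Hessian by a Neumann series of depth $K$. The usual error bound is informative only when $K$ exceeds the inner condition number, yet two or three terms are used in practice. In this paper, we ask how many terms are needed for the architecture that is found to be statistically optimal. For a softmax mixture of kernel operations in the Gaussian white noise model, we determine the risk of the search at every depth, with upper and lower bounds that match up to constants. Rough targets need no Neumann term, while smoother targets are held at the rate $n^{-1/2}$ by every fixed depth. The critical depth is not monotone in the smoothness: it rises to the order of the condition number and then falls. For a well-specified supernet, we also show that truncation does not move the zero of the expected hypergradient, and we find the exact rate at which the operation weights are recovered.

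## 1. Introduction

Neural architecture search becomes a continuous problem when each choice among operations is relaxed to a softmax mixture. DARTS (Liu et al., 2019) trains this mixture on the validation loss of a weight-sharing supernet. The required gradient, called the hypergradient, contains the inverse Hessian of the training loss. Following Lorraine et al. (2020), the iDARTS method of Zhang et al. (2021) replaces this inverse by a truncated Neumann series. Their error bound is proportional to $(1-\gamma\mu)^{K+1}$, where $\gamma$ is the inner learning rate and $\mu$ is the strong convexity constant. Their main NAS-Bench-201 results use $K=2$ and $\gamma=0.01$. If $\mu$ has the size of a weight decay, the factor is then practically one.

Truncation has mostly been studied as a numerical error. Shaban et al. (2019) and Grazzi et al. (2020) prove that this error decays geometrically, and the former obtain exact stationarity under an additional non-interference condition. Ji et al. (2022) show that unrolling to a fixed depth leaves an error floor in the worst case. Zhang & Razaviyayn (2026) transfer stationarity from the unrolled objective to the exact one when the horizon is long enough. Vicol et al. (2022) interpret truncation as damping and study its implicit bias.

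On the statistical side, Oymak et al. (2021) bound the risk of architectures that minimize the validation loss. Zhou et al. (2026) decompose the hypergradient error into bias and variance, and El Khoury et al. (2026) give finite-sample stationarity bounds in the kernel regime. To our knowledge, no earlier result determines how the risk of the selected architecture depends jointly on the depth and the sample size.

This paper determines that dependence in a solvable supernet. We treat the truncated hypergradient as an estimating equation, and its relatives turn out to be classical. Kou & Efron (2002) study families of such equations that contain marginal likelihood and Mallows' $C_p$. Wahba (1985) and Szabó et al. (2013) show that marginal likelihood undersmooths regular targets. One of our phase boundaries, $s=b/2$, is the boundary found by Szabó et al. The dependence on $K$, the other transitions, and the analysis of the search trajectory are the new parts.

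There are three main results.

- We obtain the learning curve of iDARTS from its uniform initialization at every depth, from first-order DARTS to the exact hypergradient (Theorem 1).
- We obtain the depth that is necessary and sufficient for the oracle rate (Corollary 2). The geometric bound needs $\gamma\mu K\to\infty$. In fact $\gamma\mu K\asymp1$ always suffices, and outside one interval of smoothness polynomially less suffices.
- For a well-specified supernet, we give the exact rate at which stationary points recover the true operation weights (Theorem 2).

All proofs are in Appendix A.

## 2. Preliminaries: iDARTS and a Kernel Supernet

We use the white noise model, the standard idealization of regression with $n$ samples. The training and validation labels are
$$y_i=f_i+n^{-1/2}\xi_i,\qquad y_i'=f_i+n^{-1/2}\xi_i',\qquad i\ge1,$$
where $f\in\ell^2$ is the target and all $\xi_i,\xi_i'$ are independent standard normal variables.

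The supernet is one mixed edge. Operation $0$ is the zero operation of DARTS. Operations $o=1,\dots,d$ are linear in their weights, with $(X_ow_o)_i=h_{oi}^{1/2}w_{oi}$. Thus they are kernel models with a common eigenbasis and eigenvalues $h_{oi}$. With $a=\operatorname{softmax}(\alpha)$ and $F=\sum_{o\ge1}a_oX_ow_o$, the inner and outer losses are
$$\mathcal L_1=\tfrac12\|F\|^2-\langle F,y\rangle+\tfrac\mu2\|w\|^2,\qquad \mathcal L_2=\tfrac12\|F\|^2-\langle F,y'\rangle .$$
These are squared losses with their constant terms removed. The iDARTS hypergradient is
$$\nabla_\alpha\tilde{\mathcal L}_2=\frac{\partial\mathcal L_2}{\partial\alpha}-\gamma\frac{\partial\mathcal L_2}{\partial w}\sum_{k=0}^K\Big[I-\gamma\frac{\partial^2\mathcal L_1}{\partial w\partial w}\Big]^k\frac{\partial^2\mathcal L_1}{\partial\alpha\partial w},\tag{1}$$
evaluated at the inner minimizer $w^*(\alpha)$. The depth $K=0$ corresponds to DARTS. We also allow $K=-1$, which is first-order DARTS, and $K=\infty$, which is exact.

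The *search* is the flow
$$\frac{d\alpha}{d\tau}=-\nabla_\alpha\tilde{\mathcal L}_2,\qquad \alpha(0)=0.\tag{2}$$
Lemma 3 transfers our bounds to the alternating algorithm. The *risk* $\mathcal R(a)$ is $E\|F-f\|^2$ when the architecture $a$ is retrained on fresh data. The oracle risk is $\mathcal R^*=\inf_a\mathcal R(a)$.

## 3. Hypergradient: From Truncation to a Spectral Filter

**An exact formula.** Put $x_o=a_o^2X_oX_o^\top/\mu$ and $x=\sum_{o\ge1}x_o$. Define the scalar functions
$$r(z)=\big(1-\gamma\mu(1+z)\big)^{K+1},\qquad \psi(z)=r(z)+\big(1-r(z)\big)\frac2{1+z}.$$
We always take $\gamma$ at most half the reciprocal of the largest Hessian eigenvalue. Then $0\le r\le1$ and $\psi>0$ on the spectrum of $x$.

**Lemma 1.** *In the model above, and also for arbitrary finite matrices $X_o$, the $o$-th component of (1) is $g_o-a_o\sum_{j}g_j$. Here $g_0=0$ and, for $o\ge1$,*
$$g_o=\big\langle x(I+x)^{-1}y-y',\ \psi(x)\,x_o\,(I+x)^{-1}y\big\rangle.\tag{3}$$
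*In particular, (1) vanishes if and only if $g=0$.*

**A well-specified supernet.** The depth enters only through the positive weight $\psi$. This has a consequence that needs no common eigenbasis. Write $\theta_o=a_o^2/(n\mu)$.

**Corollary 1.** *Let the $X_o$ be finite matrices whose kernels $X_oX_o^\top$ are linearly independent. Let $f$ be independent of the noise, with $Eff^\top=\sum_o\vartheta_oX_oX_o^\top$. For every $K$, the expectation of (1) vanishes if and only if $\theta=\vartheta$.*

For such a target, every depth has the correct zero on average. The next section measures the fluctuations around this average and the effect of misspecification.

## 4. Critical Depth of iDARTS

We use two assumptions of the usual capacity and source type.

**Assumption 1.** *For some $b>1$ and $c_0>0$, we have $c_0i^{-b}\le h_{oi}\le i^{-b}$ for all $o,i\ge1$. Moreover, $\gamma(1+\mu)\le1/2$.*

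**Assumption 2.** *For some $s>0$, we have $c_0\le j^{2s}\sum_{j\le i<2j}f_i^2\le1/c_0$ for $j=1,2,4,\dots$.*

For example, deep ReLU tangent kernels on the sphere $\mathbb S^p$ share an eigenbasis and the exponent $b=1+1/p$ (Bietti & Bach, 2021). We call the index sets $[j,2j)$ in Assumption 2 *blocks*.

Throughout, $n\to\infty$, and $\mu,\gamma,K$ may depend on $n$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $b,s,d,c_0$.

### 4.1. Size of the Truncated Hypergradient

Let $\rho=1-a_0$ be the total weight of the trainable operations. The *level* of an architecture is $m=(\rho^2/\mu)^{1/b}$, and it is at most $\bar m=\mu^{-1/b}$. The eigenvalues of $x$ satisfy $x_i\asymp(m/i)^b$, so the supernet fits about $m$ modes. In the closed simplex, let $\mathcal S_m$ be the set of architectures of level $m$, and let $\mathcal A_m$ be the shell of levels in $[m/2,m]$.

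The normalized depth, and the number of modes that the series resolves, are
$$t=\min\{1,\gamma\mu(K+1)\},\qquad \ell(m)=\max\{1,mt^{1/b}\}.$$
For $m\ge1$, define the nonincreasing functions
$$\beta(m)=\int_1^\infty\min\{1,\tfrac um\}^{2b}\frac{du}{u^{1+2s}},\quad \nu(m)=\int_{\ell(m)}^\infty\min\{1,\tfrac um\}^{b}\frac{du}{u^{1+2s}},\quad \sigma(m)=\frac{\ell(m)^{-s}}{\sqrt n},$$
and put $D=\beta+\nu+\sigma$.

Write $\pi_i=1/(1+x_i)$ and $q_{oi}=\rho^2h_{oi}\,\psi(x_i)\pi_i/\mu$. Then (3) reads $g_o=(a_o/\rho)^2v_o$, where
$$v_o=\sum_iq_{oi}\,y_i\big((1-\pi_i)y_i-y_i'\big)=V_o-B_o+N_o+Q_o,\tag{4}$$
$$V_o=\frac1n\sum_iq_{oi}(1-\pi_i),\qquad B_o=\sum_iq_{oi}\pi_if_i^2,$$
$$N_o=\frac1{\sqrt n}\sum_iq_{oi}f_i\big((1-2\pi_i)\xi_i-\xi_i'\big),\qquad Q_o=\frac1n\sum_iq_{oi}\big((1-\pi_i)(\xi_i^2-1)-\xi_i\xi_i'\big).$$

**Lemma 2.** *Under Assumptions 1 and 2, for $1\le m\le\bar m$ and uniformly on $\mathcal A_m$,*
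$$\mathcal R\asymp\beta(m)+m/n,\qquad V_o\asymp m/n,\qquad B_o\asymp\beta(m)+\nu(m).$$
*Moreover,*
$$E\sup_{\mathcal A_m}N_o^2\lesssim\sigma(m)^2+\beta(m)/n,\qquad E\sup_{\mathcal A_m}Q_o^2\lesssim m/n^2.$$

The exact hypergradient balances the variance $m/n$ against the squared bias $\beta$. Truncation adds a drift $\nu$ and a noise $\sigma$. The noise pairs the unresolved part of the target with the discrepancy $y-y'$. It belongs to the datasets, so longer training does not average it out.

The next lemma turns signs of (4) into statements about the search.

**Lemma 3.** *Let $m$ be a level at which $\rho\le1/4$.*

1. *If all $v_o$ are negative on $\mathcal S_m$, the search stays above level $m$ forever.*
2. *If all $v_o$ are positive at all levels in $[m,\bar m]$, the search eventually stays below level $m$.*

*Both statements also hold for full-batch iDARTS with any number $T\ge1$ of warm-started inner gradient steps per round, once the architecture learning rate is below a data-dependent threshold.*

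We call a level as in part 1 a *barrier*.

### 4.2. Learning Curve at Every Depth

Define $m_*\le m_K$ by
$$m_*/n=\beta(m_*),\qquad m_K/n=D(m_K).$$
Then $m_*$ has order $n^{1/(2s+1)}$ for $s<b$, order $(n\log n)^{1/(2b+1)}$ for $s=b$, and order $n^{1/(2b+1)}$ for $s>b$. When $m_*\le\bar m$, Lemma 2 gives $\mathcal R^*\asymp m_*/n$, since levels below $1$ have risk of order one.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and $\mu\to0$.*

1. *If $\mu m_K^b\to0$, then $\limsup_{\tau\to\infty}\mathcal R(a(\tau))=O_P(m_K/n)$.*
2. *There is $c>0$ such that, for all large $n$, with probability at least $c$,*
$$\inf_{\tau\ge0}\mathcal R(a(\tau))\ge c\min\{m_K,\bar m\}/n.$$

The condition $\mu m_K^b\to0$ says that the initial supernet overfits, so the search has something to correct. Under it, the two bounds match. The lower bound covers the whole trajectory, so stopping the search early does not avoid it.

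For $s\ne b/2$, the rate is given by
$$m_K\asymp m_*+\min\Big\{n^{\frac12},\big(n^{\frac12}t^{-\frac sb}\big)^{\frac1{s+1}}\Big\}+\mathbf 1_{2s>b}\min\Big\{n^{\frac1{b+1}},\big(nt^{1-\frac{2s}b}\big)^{\frac1{2s+1}}\Big\}.\tag{5}$$
If $K$ is fixed and $\mu(m_*+\sqrt n)^b\to0$, then $\ell=1$ at the relevant levels. The rate is then $\mathcal R^*+n^{-1/2}$.

Let $\kappa=m_*^b$. This is the order of the inner condition number at an optimal architecture.

**Corollary 2.** *Suppose that Assumptions 1 and 2 hold and $\mu\kappa\to0$. Let $t_*$ be as in Table 1.*

1. *If $t\gtrsim t_*$, then $\limsup_\tau\mathcal R(a(\tau))=O_P(\mathcal R^*)$.*
2. *If $s>1/2$ and $t/t_*\to0$, there is $M_n\to\infty$ such that $\inf_\tau\mathcal R(a(\tau))\ge M_n\mathcal R^*$ with probability bounded away from zero.*

**Table 1.** The critical depth is $K_*=t_*/(\gamma\mu)$. The last column gives $e$ in $K_*=\kappa^{e+o(1)}$ when $1/(\gamma\mu)=\kappa^{1+o(1)}$.

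| Smoothness | $t_*$ | Exponent $e$ |
|---|---|---|
| $s\le\frac12$ | $0$ | no term needed |
| $\frac12<s<\frac b2$ | $\kappa^{-1/(2s)}$ | $1-\frac1{2s}$ |
| $\frac b2\le s<b$ | $1$ | $1$ |
| $s=b$ | $1/\log n$ | $1$ |
| $s>b$ | $\kappa^{e-1}$ | $\max\{\frac b{2s-b},\frac{2b-1}{2s}\}$ |

In the second row, the series only has to suppress the noise $\sigma$. At $s=b/2$ the drift $\nu$ takes over, and the exponent jumps from $1-1/b$ to $1$. For $s>b$ the bias is carried by the leading modes. The series resolves these first, so the exponent falls again.

### 4.3. Recovery of the Operation Weights

The operations share the exponent $b$, so the choice among them affects only the constants in Theorem 1. To study that choice, we draw the target from the supernet itself.

**Assumption 3.** *The $f_i\sim N(0,\sum_o\vartheta_oh_{oi})$ are independent of each other and of the noise, with $\vartheta\in(0,\infty)^d$ fixed. Moreover, $n\mu\to0$, and all sufficiently late blocks satisfy*
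$$\sum_{j\le i<2j}\Big(i^b\sum_ou_oh_{oi}\Big)^2\ge c_0\,j\,|u|^2\qquad\text{for all }u\in\mathbb R^d.$$

The last condition makes the operations distinguishable. It holds, for instance, if $h_{oi}=i^{-b}$ for $i\equiv o\pmod d$ and $h_{oi}=i^{-b}/2$ otherwise.

**Theorem 2.** *Under Assumptions 1 and 3, let $\mathcal Z$ be the set of values of $\theta$ at which (1) vanishes, and put*
$$\Delta=n^{-\frac1{2b}}\max\{t,1/n\}^{-\frac{b-1}{2b}}.$$

1. *If $\Delta\to0$, then $P(\mathcal Z\ne\emptyset)\to1$ and $\sup_{\theta\in\mathcal Z}|\theta-\vartheta|=O_P(\Delta)$.*
2. *For each $\varepsilon>0$ there is $c>0$ such that, for large $n$, with probability at least $1-\varepsilon$, no point of $\mathcal Z$ lies within $c\min\{1,\Delta\}$ of $\vartheta$.*

For $b<2$, stationary points are therefore consistent at every depth. If $\vartheta$ has a unique largest entry, the argmax over the trainable operations finds it with probability tending to one. For $b\ge2$, consistency holds exactly when $\gamma\mu(K+1)\,n^{1/(b-1)}\to\infty$. For every $b$, matching the rate $n^{-1/(2b)}$ of the exact hypergradient requires $t\gtrsim1$.

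## 5. Conclusion

We determined the Neumann depth that iDARTS needs to find a rate-optimal architecture in a kernel supernet. This depth depends on the target as well as on the Hessian, and it ranges from zero to the order of the condition number. The results concern one mixed edge, linear operations, and training and validation labels on a common design. We report no experiments. Deep nonlinear cells, and minibatches whose Hessians differ, remain open.

## A. Proof

Since $b>1$, the sum $\sum_ii^{-b}(y_i^2+y_i'^2)$ is almost surely finite. Hence the losses are well defined, the series below may be differentiated termwise, and (2) has a global solution.

**Proof of Lemma 1:** Let $X_a=[a_1X_1,\dots,a_dX_d]$, and let $E_o$ be the projection onto the weights of operation $o$. The inner Hessian is $H=X_a^\top X_a+\mu I$. At $w=w^*$ we have $X_a^\top(X_aw-y)=-\mu w$. Treating $a_1,\dots,a_d$ as free variables gives
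$$\partial_{\log a_o}\nabla_w\mathcal L_1=E_oX_a^\top(X_aw-y)+X_a^\top X_aE_ow=(H-2\mu I)E_ow.$$
The Neumann sum, including its factor $\gamma$, is $P=(I-(I-\gamma H)^{K+1})H^{-1}$. The truncated derivative with respect to $\log a_o$ is therefore
$$\big\langle F-y',\ X_a\big[I-P(H-2\mu I)\big]E_ow\big\rangle.$$
The square bracket equals $\psi(X_a^\top X_a/\mu)$, and $X_a\psi(X_a^\top X_a/\mu)=\psi(x)X_a$. Since $w=X_a^\top(I+x)^{-1}y/\mu$, we have $X_aE_ow=x_o(I+x)^{-1}y$ and $F=x(I+x)^{-1}y$. This proves (3).

The components of (1) follow from $\partial\log a_j/\partial\alpha_o=\delta_{jo}-a_o$. If (1) vanishes, its component $0$ gives $\sum_jg_j=0$, and the other components then give $g=0$. The converse is immediate. $\square$

**Proof of Corollary 1:** Put $\Sigma=I+x$ and $W=n\sum_o(\theta_o-\vartheta_o)X_oX_o^\top$. Then $nEyy^\top=\Sigma-W$ and $nEyy'^\top=\Sigma-W-I$. Hence $nE[y(F-y')^\top]=W\Sigma^{-1}$, and (3) gives
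$$nEg_o=\operatorname{tr}\big[\psi(x)x_o\Sigma^{-1}W\Sigma^{-1}\big].$$
This vanishes at $\theta=\vartheta$. Conversely, $\sum_o(1-\vartheta_o/\theta_o)x_o=W$, and $\psi(x)$ commutes with $\Sigma$. Thus
$$n\sum_o(1-\vartheta_o/\theta_o)Eg_o=\big\|(\psi(x)\Sigma^{-1})^{1/2}W\Sigma^{-1/2}\big\|_F^2.$$
So $Eg=0$ forces $W=0$, and linear independence gives $\theta=\vartheta$. $\square$

**Proof of Lemma 2:** Write $\ell=\ell(m)$, and parametrize $\mathcal A_m$ by $u_o=a_o/(\mu m^b)^{1/2}$. The parameter ranges over the fixed polytope $U=\{u\ge0:2^{-b/2}\le\sum_ou_o\le1\}$. On $U$,
$$x_i=m^b\sum_ou_o^2h_{oi}\asymp(m/i)^b,\qquad x_i\le(m/i)^b.$$
Every $u$-derivative of $x_i$, and of $\rho^2h_{oi}/\mu$, is $O(x_i)$.

*Bounds on the weights.* Let $t_0=\gamma\mu(K+1)$. On the spectrum we have $\gamma\mu(1+z)\le1/2$. For finite $K$ this gives
$$e^{-2t_0(1+z)}\le r(z)\le e^{-t_0z},\qquad z^k|r^{(k)}(z)|\le(2t_0z)^ke^{-t_0z}\le C_ke^{-tz/2}.$$
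For $K=\infty$ we have $r=0$. By the chain rule, $q_{oi}$ and its $u$-derivatives up to order $d+1$ are bounded by a constant times
$$\bar q_i=\min\{1,(m/i)^b\}\Big[\min\{1,(i/m)^b\}+e^{-c(\ell/i)^b}\Big].\tag{6}$$
In the other direction,
$$q_{oi}\gtrsim(i/m)^b\ \text{ for }i\le4m,\qquad q_{oi}\gtrsim1\ \text{ for }\ell\le i\le4m.\tag{7}$$
The first bound follows from $\psi(z)\ge1/(1+z)$. It implies the second when $t=1$. When $t<1$ and $i\ge\ell$, we have $tx_i\le1$, so $\psi(x_i)\ge r(x_i)\ge e^{-4}$.

*Deterministic terms.* We have $\mathcal R=\sum_i\pi_i^2f_i^2+n^{-1}\sum_i(1-\pi_i)^2$ and $\pi_i\asymp\min\{1,i/m\}^b$. Summing over blocks gives the estimate for $\mathcal R$.

The bound $\sum_i\bar q_i\lesssim m$, together with (7) on $[m,4m]$, gives $V_o\asymp m/n$.

By (6),
$$q_{oi}\pi_i\lesssim\min\{1,i/m\}^{2b}+\min\{1,i/m\}^be^{-c(\ell/i)^b}.$$
The first term contributes $O(\beta)$ to $B_o$. The second contributes $O(\nu)$ from the indices $i\ge\ell$, and $O((\ell/m)^b\ell^{-2s})=O(\nu)$ from the indices $i<\ell$. Conversely, apply the first bound of (7) to the blocks with $j\le2m$, and the second to those with $\ell\le j\le2m$. This gives $B_o\gtrsim\beta$ and $B_o\gtrsim\nu$.

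*Random terms.* The same block summation gives
$$\sum_i\bar q_i^2f_i^2\lesssim\beta+\ell^{-2s},\qquad \sum_i\bar q_i^2\lesssim m.\tag{8}$$
For a smooth random field $Y$ on $U$, the Sobolev embedding $H^{d+1}(U)\subset C^1(U)$ gives
$$E\|Y\|_{C^1(U)}^2\lesssim\max_{|k|\le d+1}\ \sup_{u\in U}E\,|\partial^kY(u)|^2.\tag{9}$$
Both $N_o$ and $Q_o$ are sums of independent centered terms, and the $u$-derivatives of $\pi_i$ are $O(\pi_i)$. Their bounds follow from (6), (8) and (9). $\square$

**Proof of Lemma 3:** Put $\Gamma=\sum_og_o$. By Lemma 1, $\dot\alpha_o=a_o\Gamma-g_o$. Hence
$$\dot a_0=a_0\sum_{o\ge1}g_o\Big(a_0+a_o-\sum_{j\ge0}a_j^2\Big).\tag{10}$$
When $a_0$ is a largest weight, each bracket is at least $a_o$. This is the case on $\mathcal S_m$, where $a_0\ge3/4$. In part 1 we therefore have $\dot a_0<0$ on $\mathcal S_m$. The search starts at $\rho=d/(d+1)\ge1/2$, so it cannot reach $\mathcal S_m$.

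In part 2, suppose that the level is at least $m$. At a tie $a_0=a_o$ we have $\dot\alpha_0-\dot\alpha_o=g_o>0$, so $a_0$ remains a largest weight. Then (10) gives
$$\dot a_0\ge\frac1{d+1}\sum_{o\ge1}\frac{a_o^3v_o}{\rho^2},$$
which has a positive lower bound by compactness. The search thus crosses $\mathcal S_m$ in finite time. It cannot return, because $\dot a_0>0$ on $\mathcal S_m$.

Now consider the alternating algorithm with architecture learning rate $\gamma_\alpha$, and let constants depend on the data. Each inner step contracts by $1-\gamma\mu$ towards $w^*(a)$, which is Lipschitz on the closed simplex. The weights stay bounded, and each architecture step has size $O(\gamma_\alpha)$. In round $k$, the distance to $w^*$ is therefore $O(\gamma_\alpha+(1-\gamma\mu)^k)$.

It follows that the updates of $a$ are Euler steps of the flow with local errors $O(\gamma_\alpha^2+\gamma_\alpha(1-\gamma\mu)^k)$. As $\gamma_\alpha\to0$, they follow the flow on any bounded time interval. After such an interval they cannot cross $\mathcal S_m$ against the flow, since (10) is bounded away from zero near this compact set. $\square$

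**Proof of Theorem 1:** We have $m_K\ge m_*\to\infty$. Also $m_K/n\le\max\{n^{-1/2},D(\sqrt n)\}\to0$. A change of variables and the inequality $\ell(Mm)\le M\ell(m)$ show that each $\phi\in\{\beta,\nu,\sigma\}$ satisfies
$$M^{-2s}\phi(m)\le\phi(Mm)\le\phi(m)\qquad(M\ge1).\tag{11}$$

*Step 1: the search descends to level $O(m_K)$.* Let $m\ge Mm_K$, with $M$ a large constant. Then $D(m)\le m_K/n$, so Lemma 2 gives $V_o-B_o\gtrsim m/n$ on $\mathcal A_m$. By Chebyshev's inequality, the probability that some $v_o$ fails to be positive throughout $\mathcal A_m$ is $O((m_K/m)^2+1/m)$.

Sum over the values $m=2^{-k}\bar m$ that are at least $Mm_K$. With probability $1-O(M^{-2})-o(1)$, all $v_o$ are positive at all levels in $[Mm_K,\bar m]$. If $\mu m_K^b\to0$, Lemma 3 shows that the search eventually stays below $Mm_K$.

*Step 2: the lower bound.* Let $1\le m\le\delta\min\{m_K,\bar m\}$. Then $D(m)\ge m_K/n$, so $V_o\lesssim\delta D(m)$. Also $B_o+\sigma(m)\gtrsim D(m)$. For a small constant $\delta$, we obtain $\rho\le1/4$ and
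$$v_o\le-cD(m)+\sigma(m)+N_o+Q_o\qquad\text{on }\mathcal S_m.\tag{12}$$
Furthermore,
$$\sqrt{\beta(m)/n}+\sqrt m/n\le2D(m)/\sqrt{m_K}=o(D(m)).\tag{13}$$
In particular, $\sup_{\mathcal S_m}|Q_o|=o_P(D(m))$.

Choose a block $I\subset[\ell(m),4\ell(m))$, and let $f_I$ be the restriction of $f$ to it. The variable $Z=\sum_{i\in I}f_i\xi_i'/\|f_I\|$ is standard normal. Gaussian projection gives
$$N_o=-\lambda_oZ+N_o^\perp,\qquad \lambda_o=\frac{\sum_{i\in I}q_{oi}f_i^2}{\sqrt n\,\|f_I\|},\tag{14}$$
where the field $N^\perp$ is independent of $Z$. By (7), $\lambda_o\ge c_1\sigma(m)$ on $\mathcal S_m$. Since $N^\perp$ is a conditional expectation of $N$, Jensen's inequality shows that it obeys the bound for $N$ in Lemma 2.

For a large constant $L$, with probability at least $1/2$,
$$\max_o\sup_{\mathcal S_m}|N_o^\perp|\le L\big(\sigma(m)+\sqrt{\beta(m)/n}\big).\tag{15}$$
Independently, $Z\ge(L+1)/c_1$ with a fixed positive probability. On both events, $N_o\le-\sigma(m)+o(D(m))$ on $\mathcal S_m$. By (12) and (13), the level $m$ is a barrier with probability bounded away from zero.

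Take $m=\delta\min\{m_K,\bar m\}$. Every higher level has risk $\gtrsim m/n$, which proves part 2.

*Step 3: the search does not descend too far.* Assume $\mu m_K^b\to0$. Given $\varepsilon>0$, we shall find, with probability at least $1-\varepsilon-o(1)$, a barrier $m_-\ge1$ such that $\beta(m_-)\le C_\varepsilon m_K/n$. Step 1 and Lemma 2 then prove part 1.

A sequence is bounded in probability if every subsequence has a further subsequence with that property. We may therefore assume that $\ell(m_K)$ is either bounded or tends to infinity.

Suppose first that $\ell(m_K)$ is bounded. Then $n^{-1/2}=O(m_K/n)$. For a large constant $M$, define $m_-\in[1,m_K]$ by $\beta(m_-)=Mm_K/n$. On $\mathcal S_{m_-}$ we have $B_o\gtrsim Mm_K/n$ and $V_o\lesssim m_K/n$. The supremum of $|N_o|+|Q_o|$ has second moment $O(1/n+Mm_K/n^2)$. Hence $m_-$ is a barrier with probability $1-O(M^{-2})-o(1)$.

Suppose next that $\ell(m_K)\to\infty$. Fix $J$ and $\Lambda\ge\max\{4,1/\delta\}$, and put $m^{(j)}=\Lambda^{-j}m_K$ for $1\le j\le J$. A subscript $j$ will denote evaluation at $m^{(j)}$. For large $n$ we have $\ell_j=\Lambda^{-j}\ell(m_K)$. The blocks $I_j$ from Step 2 are then disjoint, so the variables $Z_j$ are independent. Projecting onto all of them gives
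$$N_o=-\sum_{k=1}^J\lambda_{ok}Z_k+N_o^\perp.$$
On $\mathcal S_{m^{(j)}}$ we have $\lambda_{oj}\ge c_1\sigma_j$. For $k\ne j$, the Cauchy–Schwarz inequality and (6) give
$$|\lambda_{ok}|\lesssim\sqrt{\beta_j/n}+\sigma_j(\ell_j/\ell_k)^se^{-c(\ell_j/4\ell_k)^b}\lesssim\sqrt{\beta_j/n}+\Lambda^{-s}\sigma_j.\tag{16}$$
Let $C$ be the constant in (16). It does not depend on $J$ or $\Lambda$.

Call $j$ *good* if (15) holds at level $m^{(j)}$. Each $j$ fails to be good with probability $O(L^{-2})$, and the set of good indices is independent of $(Z_k)$. We now choose the constants in order.

1. Choose $L$ so that at least half of the indices are good with probability at least $1-\varepsilon/3$. By Markov's inequality, this choice does not depend on $J$ or $\Lambda$.
2. Choose $J$ so that, on this event, some good index has $Z_j\ge(L+2)/c_1$ with conditional probability at least $1-\varepsilon/3$.
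3. Choose $\Lambda$ so that $C\Lambda^{-s}\sum_k|Z_k|\le1$ with probability at least $1-\varepsilon/3$.

When all three events occur, (13) and (16) show that on the selected level
$$N_o\le-(L+2)\sigma_j+L\sigma_j+\sigma_j+o(D_j)=-\sigma_j+o(D_j).$$
By (12), this level is a barrier, except on an event of probability $o(1)$. Finally, (11) gives $\beta_j\le\Lambda^{2sJ}m_K/n$. $\square$

**Proof of Eq. (5) and Corollary 2:** Direct integration gives
$$\beta\asymp\begin{cases}m^{-2s},&s<b,\\ m^{-2b}\log(2m),&s=b,\\ m^{-2b},&s>b,\end{cases}\qquad \nu\asymp\begin{cases}m^{-2s},&2s<b,\\ m^{-2s}\log(2m/\ell),&2s=b,\\ m^{-b}\ell^{\,b-2s},&2s>b.\end{cases}$$
By monotonicity, $m_K$ is within a factor $3$ of the largest solution of $m/n=\phi(m)$ over $\phi\in\{\beta,\nu,\sigma\}$. Substituting $\ell=\max\{1,mt^{1/b}\}$ gives (5).

Put $\eta=nD(m_*)/m_*$. By (11), $\eta^{1/(2s+1)}\le m_K/m_*\le\eta$. Also $\bar m/m_*\to\infty$. By Theorem 1, it remains to show that $\eta$ is bounded when $t\gtrsim t_*$ and diverges when $t/t_*\to0$. With $m=m_*$ and $\ell=\ell(m_*)$,
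$$\eta\asymp1+\begin{cases}m^{s-1/2}\ell^{-s},&2s<b,\\ m^{s-1/2}\ell^{-s}+\log(2m/\ell),&2s=b,\\ m^{s-1/2}\ell^{-s}+(m/\ell)^{2s-b},&b/2<s<b,\\ (m/\ell)^b/\log m,&s=b,\\ m^{b-1/2}\ell^{-s}+m^b\ell^{\,b-2s},&s>b.\end{cases}$$
Since $\ell^b=\max\{1,\kappa t\}$, these five cases give Table 1. $\square$

**Proof of Theorem 2:** Constants may now depend on $\vartheta$ and $\varepsilon$. Put $s=(b-1)/2$. Then $m_*\asymp n^{1/b}$, $\nu\asymp\beta\asymp m^{-2s}$, and $\Delta\asymp n\sigma(m_*)/m_*$.

*Step 1: localization when $\Delta\to0$.* The sum of $f_i^2$ over the block $[j,2j)$ has mean of order $j^{-2s}$ and relative variance $O(1/j)$. These variances are summable over blocks, and each block sum is almost surely positive and finite. Hence, with probability at least $1-\varepsilon$, Assumption 2 holds with some constant $c_0(\varepsilon)$. Condition on such an $f$.

Since $\Delta\to0$, we have $m_K\asymp m_*$. Step 1 of the proof of Theorem 1 excludes zeros above level $Mm_*$, with probability $1-O(M^{-2})-o(1)$.

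For $1\le m\le m_*/M$ and large $M$, Lemma 2 gives $B_o-V_o\gtrsim m^{-2s}$. Moreover,
$$\sigma(m)\le(m_*/m)^s\sigma(m_*)\lesssim\Delta\,(m/m_*)^sm^{-2s}.$$
The probability of a zero in $\mathcal A_m$ is therefore $O\big((\Delta^2+1/m_*)(m/m_*)^{2s}\big)$. Its sum over dyadic shells tends to zero.

For $m\le1$ we have $q_{oi}\asymp m^bi^{-b}$. Thus $B_o\gtrsim m^b$, while
$$|V_o+N_o+Q_o|\lesssim m^bn^{-1/2}\sum_ii^{-b}(1+\xi_i^2+\xi_i'^2).$$
This excludes all such levels at once, with probability tending to one.

We have $\sum_o\theta_o\asymp m^b/n$. So, with probability at least $1-2\varepsilon-o(1)$, the set $\mathcal Z$ lies in a fixed polytope $\Theta=\{\theta\ge0:C^{-1}\le\sum_o\theta_o\le C\}$. We take $C$ so large that $\vartheta$ is an interior point.

*Step 2: the field on $\Theta$.* We no longer condition on $f$ or assume $\Delta\to0$. Since $n\mu\to0$, all of $\Theta$ is feasible for large $n$. Put $x_i^*=n\sum_o\vartheta_oh_{oi}$ and
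$$G_o=\frac{g_o}{\theta_o}=\sum_i\tilde q_{oi}\big[y_i(y_i-y_i')-\pi_iy_i^2\big],\qquad \tilde q_{oi}=nh_{oi}\psi(x_i)\pi_i.$$
On $\Theta$ we have $x_i\asymp(m_*/i)^b$. The proofs of (6) and (7) thus apply to $\tilde q_{oi}$, with $m=m_*$ and with derivatives taken in $\theta$.

The square brackets are independent. Since $Ey_i^2=(1+x_i^*)/n$, the $i$-th bracket has mean $\pi_i(x_i-x_i^*)/n$. Its variance, and the variances of its derivatives, are $O((1+x_i^*)/n^2)$. Apply (9) on $\Theta$, and (8) with $i^{-b}$ in place of $f_i^2$. Using $\sigma(m_*)^2\gtrsim m_*/n^2$, we obtain
$$E\|G-EG\|_{C^1(\Theta)}^2\lesssim n^{-2}\sum_i\bar q_i^2(1+ni^{-b})\lesssim\sigma(m_*)^2,\qquad \|EG\|_{C^1(\Theta)}\lesssim m_*/n.\tag{17}$$
Applying Assumption 3 to a block with $j\asymp m_*$ gives
$$\langle\theta-\vartheta,EG(\theta)\rangle=\frac1n\sum_i\psi(x_i)\pi_i^2(x_i-x_i^*)^2\gtrsim\frac{m_*}n|\theta-\vartheta|^2.\tag{18}$$

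*Step 3: the upper bound.* By (17) and (18), every zero in $\Theta$ satisfies
$$|\theta-\vartheta|\lesssim(n/m_*)\|G-EG\|_\infty=O_P(\Delta).$$
If $\Delta\to0$, then with probability tending to one, $\langle\theta-\vartheta,G(\theta)\rangle>0$ on a small fixed sphere around $\vartheta$. Brouwer's theorem gives a zero inside that sphere. Together with Step 1, this proves part 1.

*Step 4: the lower bound.* Take a block $I\subset[\ell(m_*),4\ell(m_*))$. Given $f$ and $\xi$, the variable $G_1(\vartheta)$ is Gaussian. By (7), its conditional variance is
$$n^{-1}\sum_i\tilde q_{1i}^2y_i^2\gtrsim n^{-1}\sum_{i\in I}y_i^2\gtrsim\sigma(m_*)^2\,\chi^2_{|I|}/|I|,$$
where $\chi^2_{|I|}=\sum_{i\in I}y_i^2/Ey_i^2$. The variables $\chi_k^2/k$ are bounded away from zero in probability, uniformly in $k$. Bounding the Gaussian density then gives $|G_1(\vartheta)|\ge c\,\sigma(m_*)$ with probability at least $1-\varepsilon/2$.

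By (17), with probability at least $1-\varepsilon/2$, the Lipschitz constant of $G_1$ on $\Theta$ is at most $C(m_*/n+\sigma(m_*))$. On both events, there is no zero in a ball around $\vartheta$ whose radius has order
$$\frac{\sigma(m_*)}{m_*/n+\sigma(m_*)}\asymp\min\{1,\Delta\}.$$
This proves part 2. $\square$
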